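# Kernel Placement in Hierarchical Local Regression: A Sharp Threshold for Flat Kernels and Uniform Designs in High Dimension

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hierarchical local regression (HLR) estimates its global parameters from a sum of local log-likelihoods, one for each kernel. We ask how many kernels are needed, and whether it helps to inspect the design before placing them. Our criterion is the efficiency of the score for the variance of the local effects, evaluated when the global mean is known and correct. The design is a uniform sample from a $p$-dimensional torus of fixed side, and $p\to\infty$. For flat cubic kernels that contain $\nu^p$ observations on average and are combined with nonnegative multipliers, there is a sharp threshold at $\nu_*=\sqrt{3/2}\,e^{-1/6}=1.0367\ldots$. Above it, randomly shifted tilings reach any fixed efficiency with asymptotically the fewest kernels, including the leading constant. Below it, inspecting the design saves an exponential factor, whose exponent we determine whenever the Fisher information does not vanish. Among placements that ignore the design, random shifts are asymptotically optimal for every product kernel with identical bounded factors of finite support, even when negative multipliers are allowed. This also gives the exact asymptotics of the inverse of the periodic $L_2$-discrepancy at fixed relative accuracy.

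**Keywords:** Hierarchical local regression, Kernel placement, Curse of dimensionality, Composite likelihood, Phase transition, Discrepancy.

## 1 Introduction

A procedure that pools information from local neighborhoods must decide how many neighborhoods to use and where to put them. Disjoint neighborhoods are cheap, but they lose the information in nearby observations that a boundary happens to separate. Overlap recovers this information, as is well known in spectral estimation (Welch, 1967) and simulation output analysis (Meketon & Schmeiser, 1984). In variance estimation from cubic blocks of a $p$-dimensional lattice, full overlap multiplies the variance by $(2/3)^p$ (see Nordman & Lahiri, 2004).

The hierarchical local regression of Sadegh & Öjelund (n.d.) faces this decision with scattered data. HLR pulls a kernel estimate towards a global mean function, as does the local Bayesian regression of Hjort (1994). The strength of the pull depends on a variance parameter $\eta^2$, which is estimated from local log-likelihoods summed over a chosen set of kernels. Sadegh and Öjelund compare several choices numerically, including randomly shifted sets of disjoint kernels and kernels centered at the observations, but give no theory for the choice. Their four-dimensional example uses about 5600 randomly shifted kernels for 400 observations. One may wonder whether it can be necessary to use many more kernels than observations when one is free to look at the design.

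We answer this question for flat kernels and uniform designs on a torus of high dimension. Efficiency is measured at $\eta=0$, which is the relevant value for validating a global model. Over an explicit range of data densities, every placement with nonnegative multipliers needs exponentially more kernels than observations. Within this range there is a critical density, above which no such placement improves on random shifts to first order. Below it, an explicit design-dependent scheme attains the optimal exponent.

The closest earlier results concern points chosen without reference to a design. Cohn & de Courcy-Ireland (2018) show that random lattices asymptotically minimize the energy of sufficiently wide Gaussian potentials. Dick, Hinrichs, & Pillichshammer (2020) find the exponential order $(3/2)^p$ of the inverse of the periodic $L_2$-discrepancy. Vybíral (2020), Hinrichs, Krieg, Novak, & Vybíral (2021), and Krieg & Vybíral (2023) obtain quadrature lower bounds for real weights from a strengthened Schur product theorem. For placements that ignore the design, we refine that bound until it matches random sampling. Randomly shifted tilings are also the random binning features of Rahimi & Recht (2007), and data-dependent sampling of features is studied by Bach (2017) and Avron et al. (2017). Biroli & Mézard (2024) find phase transitions for kernel density estimates at exponential sample sizes. We know of no earlier sharp result for windows selected with full knowledge of the design.

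Section 2 formulates the problem and states the results. Section 3 applies them to placement schemes and to discrepancy, and Section 4 concludes. The proofs are in the appendices.

## 2 Motivation and Formulation

Take the width of a kernel as the unit of length. The explanatory variables $x_1,\dots,x_N$ are independent and uniform on the torus $(\mathbb R/\ell\mathbb Z)^p$, where $\ell\ge2$ is a fixed integer. Write $V=\ell^p$ and $n=N/V$. The kernel centered at $z$ has support $Q_z=z+Q$, where $Q=[-\frac12,\frac12)^p$, and so contains $n$ observations on average. The global mean is assumed known and has been subtracted from the response vector $y$.

A *placement* of $K$ kernels consists of centers $z_1,\dots,z_K$ and multipliers $c_1,\dots,c_K$, none of which may depend on $y$. It defines the criterion $J=\sum_jc_jL_j$, where $L_j$ is the local marginal log-likelihood. The original HLR criterion has $c_j=1$. The placement by *$M$ random shifts* has equal multipliers and the $MV$ centers $s_m+\mathbb Z^p$, $m=1,\dots,M$, where the $s_m$ are independent and uniform on $[0,1)^p$.

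**Efficiency of a placement:** Consider first the flat kernel $w=1_Q$. Then $L_j$ is the log-density of the responses in $Q_{z_j}$ under $\mathcal N(0,\sigma^2\mathbf I+\eta^2\mathbf 1\mathbf 1^\top)$. Let $A_z$ be the $N\times N$ matrix with zero diagonal and off-diagonal entries $w(x_i-z)w(x_{i'}-z)$. Differentiation gives

$$\Big(\frac{\partial J}{\partial\eta^2}-\frac{\partial J}{\partial\sigma^2}\Big)\Big|_{\eta=0}=\frac{y^\top Ay}{2\sigma^4},\qquad A=\sum_jc_jA_{z_j}. \tag{2.1}$$

Thus $y^\top Ay$ is, up to scale, the HLR score for $\eta^2$ after $\sigma^2$ has been profiled out. Using every possible center replaces $A$ by $R=\int A_z\,dz$. The off-diagonal entries of $R$ are $\rho(x_i-x_{i'})$, where

$$\rho(u)=\int w(x)w(x+u)\,dx=\prod_{k=1}^p(1-|u_k|)_+$$

and $|u_k|$ denotes distance on the circle.

If independent local effects of variance $\eta^2$ are attached to the cells of one uniformly shifted tiling, then $y$ has covariance $\sigma^2\mathbf I+\eta^2(\mathbf I+R)$. Let $y$ be centered Gaussian with this covariance, and use the Frobenius inner product for matrices. Given the design, $y^\top Ay/\langle A,R\rangle$ is unbiased for $\eta^2$, and its variance at $\eta=0$ is $2\sigma^4\|A\|^2/\langle A,R\rangle^2$. The Fisher information for $\eta^2$ at that point, with $\sigma^2$ unknown, is $\|R\|^2/(2\sigma^4)$. The efficiency of the placement is therefore

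$$\mathcal E=\frac{\langle A,R\rangle^2}{\|A\|^2\|R\|^2}, \tag{2.2}$$

with $\mathcal E=0$ if $A=0$.

**Placements that use the design:** For $0<\kappa<1$, let $K_\kappa$ be the smallest number of flat kernels for which some centers and some nonnegative multipliers give $\mathcal E\ge\kappa$. Both may depend arbitrarily on the design. Define

$$\nu_*=\sqrt{3/2}\,e^{-1/6},\qquad 
m(\nu)=\begin{cases}\frac32\,\nu^2/\nu_*^4,&\nu\le1,\\[2pt] \frac32\,\nu^4/\nu_*^4,&1\le\nu\le\nu_*,\\[2pt] \frac32,&\nu\ge\nu_*.\end{cases} \tag{2.3}$$

**Proposition 1** Let the kernel be flat. Fix $\kappa\in(0,1)$ and $\nu>0$ with $\ell\nu^2>1$, and let $N=\lceil(\ell\nu)^p\rceil$, so that $n\sim\nu^p$. The following limits hold in probability as $p\to\infty$.

(i) If $M/(3/2)^p\to\mu\in[0,\infty)$, the placement by $M$ random shifts has $\mathcal E\to\mu/(1+\mu)$.

(ii) If $\nu>\nu_*$, then
$$\frac{K_\kappa}{V(3/2)^p}\to\frac{\kappa}{1-\kappa},$$
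so random shifts are asymptotically optimal.

(iii) For every $\nu$ as above, $(K_\kappa/V)^{1/p}\to m(\nu)$.

**Proof:** Given in Appendix A.

The proof shows that $\|R\|^2\sim(2\ell\nu^2/3)^p$. The condition $\ell\nu^2>1$ therefore covers every case in which the Fisher information does not tend to zero.

**Remark 1** The threshold can be understood as follows. Nearly all of $\|R\|^2$ comes from pairs with $\rho\approx e^{-p/3}$, and a fixed kernel contains about $(\nu/\nu_*)^{2p}$ such pairs. For $\nu<\nu_*$ most kernels contain none, so it pays to select those that do. For $\nu>\nu_*$ one cannot simply argue that all kernels are alike. Since $1-\log2<1/3$, an observation at the center of a kernel has $\rho>e^{-p/3}$ with almost every other observation in that kernel. Lemmas 1 and 3 show that this apparent gain cannot be turned into efficiency.

**Placements that ignore the design:** Now let $w(x)=\prod_kw_1(x_k)$, where $w_1$ is bounded and measurable, vanishes outside $[-\frac12,\frac12)$, and is scaled so that $\int w_1^2=1$. Define $A_z$, $A$, $R$, and $\rho(u)=\int w(x)w(x+u)\,dx$ as before. The statistic $y^\top Ay$ is now proportional to the off-diagonal part of the HLR score. For a placement independent of the design, put

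$$\bar{\mathcal E}=\frac{(E\langle A,R\rangle)^2}{E\|A\|^2\,E\|R\|^2}.$$

This is the ratio of the variances at $\eta=0$ of the unconditionally unbiased estimates $y^\top Ry/E\|R\|^2$ and $y^\top Ay/E\langle A,R\rangle$.

Define $\beta$ by $\int\rho^2=\beta^{-p}$. By Parseval's identity, the numbers

$$\omega_k=\frac1\ell\Big|\int w_1(x)e^{-2\pi\mathrm ikx/\ell}dx\Big|^2,\qquad k\in\mathbb Z,$$

form a probability distribution. Let $H\le\infty$ be its Shannon entropy and put $\gamma=e^H/\ell$. Let $\Pi_K$ be the sum of the $K$ largest probabilities of the product distribution $\omega^{\otimes p}$.

**Proposition 2** Let $w$ be as above and $N\ge2$. The placement by $M$ random shifts has $1/\bar{\mathcal E}=1+(\beta^p-1)/M$. Every placement of $K$ kernels that is independent of the design, with arbitrary real multipliers, satisfies

$$\frac1{\bar{\mathcal E}}\ge1+(1-\Pi_K)^2\,\frac{V\beta^p}{K}. \tag{2.4}$$

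Moreover $1<\beta<\gamma$, and $\Pi_K\to0$ as $p\to\infty$ whenever $\limsup(K/V)^{1/p}<\gamma$. Consequently, the least number of kernels in such a placement with $\bar{\mathcal E}\ge\kappa$ is asymptotic to $\frac{\kappa}{1-\kappa}V\beta^p$, and random shifts attain it.

**Proof:** Given in Appendix B.

## 3 Applications

### 3.1 The cost of kernel placement schemes

By Proposition 1, the number of flat kernels needed per observation satisfies $(K_\kappa/N)^{1/p}\to m(\nu)/\nu$. Table 1 lists some values.

| $\nu$ | 0.75 | 0.9 | 1 | 1.02 | $\nu_*$ | 1.2 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|---|
| $m(\nu)$ | 0.730 | 1.052 | 1.298 | 1.406 | 1.5 | 1.5 | 1.5 | 1.5 |
| $m(\nu)/\nu$ | 0.974 | 1.169 | 1.298 | 1.378 | **1.447** | 1.25 | 1 | 0.75 |

Table 1: Exponential growth rates of the optimal number of flat kernels, per unit volume and per observation.

The rate per observation exceeds one exactly when $\frac32e^{-2/3}<\nu<\frac32$, and it is largest at the threshold. Throughout this range, every placement of $O(N)$ flat kernels with nonnegative multipliers has efficiency tending to zero in probability. This includes kernels centered at the observations.

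For $\nu<\nu_*$, the proof supplies a scheme with equal multipliers, so the original HLR criterion can be used unchanged. Call a pair of observations *close* if $\rho\ge e^{-(1/3+\delta)p}$. Draw the centers independently, with density proportional to the number of close pairs that the kernel would contain. For small $\delta>0$, a total of $\lceil V(m(\nu)e^{3\delta})^p\rceil$ draws gives $\mathcal E\to1$.

The saving is not due merely to discarding useless kernels. For $\nu<1$, a shifted tiling has on average about $Vn^2/2$ kernels with two or more observations. Even if only these are counted, random shifts cost more by a factor of exponential order $\nu_*^{4p}$.

Sadegh and Öjelund use the triangular kernel, $w_1(x)=\sqrt3(1-2|x|)_+$, for which $\beta=280/151$. By Proposition 2, about $\frac{\kappa}{1-\kappa}(280/151)^p$ random shifts give $\bar{\mathcal E}=\kappa$. As $p\to\infty$, no lattice or other design-independent arrangement reduces the number of kernels by a fixed fraction.

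### 3.2 The periodic $L_2$-discrepancy

For points $s_1,\dots,s_M\in[0,1)^p$ with weights $c_m$ of sum $c$, the periodic $L_2$-discrepancy $D$ satisfies (Dick et al., 2020, Section 3)

$$D^2=3^{-p}(1-2c)+\sum_{m,m'}c_mc_{m'}\prod_{k=1}^p\big(\tfrac12-t_k+t_k^2\big),\qquad t_k=|s_{mk}-s_{m'k}|. \tag{3.1}$$

The empty set has discrepancy $3^{-p/2}$. Let $M(\varepsilon,p)$ be the least number of points with $D\le\varepsilon3^{-p/2}$. Dick et al. prove the lower bound $(1+\varepsilon^2)^{-1}(3/2)^p$ for weights $1/M$, and $(1-\varepsilon^2)(3/2)^p$ for nonnegative weights. For small $\varepsilon$, these fall short of what random points require by a factor of about $\varepsilon^{-2}$. The proof of Proposition 2 closes the gap.

**Corollary 1** For fixed $\varepsilon\in(0,1)$ and $p\to\infty$,

$$M(\varepsilon,p)\sim\begin{cases}\varepsilon^{-2}(3/2)^p&\text{for weights }1/M,\\ (\varepsilon^{-2}-1)(3/2)^p&\text{for nonnegative or for real weights.}\end{cases}$$

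**Proof:** Given in Appendix B.

## 4 Conclusion

For flat kernels and uniform designs in high dimension, we have determined how many kernels the HLR score needs in order to retain a fixed share of the information about $\eta^2$ at $\eta=0$. Knowledge of the design reduces this number exponentially when $\nu<\nu_*$, and does not change even its leading constant when $\nu>\nu_*$.

Several questions remain. We have not analyzed the maximizer of $J$ at a fixed $\eta>0$, or the effect of estimating the global mean. Proposition 1 does not cover triangular kernels or nonuniform designs. Below the threshold we have found only the exponent of $K_\kappa$, and its finer dependence on $\kappa$ is open.

## References

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., & Zandieh, A. (2017). Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees. *Proceedings of ICML*. arXiv:1804.09893.

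Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, **18**. arXiv:1502.06800.

Biroli, G. & Mézard, M. (2024). Kernel density estimators in large dimensions. Preprint, arXiv.

Cohn, H. & de Courcy-Ireland, M. (2018). The Gaussian core model in high dimensions. *Duke Mathematical Journal*, **167**. arXiv:1603.09684.

Dick, J., Hinrichs, A., & Pillichshammer, F. (2020). A note on the periodic $L_2$-discrepancy of Korobov's $p$-sets. *Archiv der Mathematik*, **115**. arXiv:2001.01973.

Hinrichs, A., Krieg, D., Novak, E., & Vybíral, J. (2021). Lower bounds for the error of quadrature formulas for Hilbert spaces. *Journal of Complexity*, **65**. arXiv:2004.00274.

Hjort, N. L. (1994). Local Bayesian regression. Research report, University of Oslo. arXiv:2602.22203.

Krieg, D. & Vybíral, J. (2023). New lower bounds for the integration of periodic functions. *Journal of Fourier Analysis and Applications*, **29**.

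Meketon, M. S. & Schmeiser, B. (1984). Overlapping batch means: something for nothing? *Proceedings of the Winter Simulation Conference*.

Nordman, D. J. & Lahiri, S. N. (2004). On optimal spatial subsample size for variance estimation. *The Annals of Statistics*, **32**(5), 1981–2027.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, **34**, 335–343.

Rahimi, A. & Recht, B. (2007). Random features for large-scale kernel machines. *Advances in Neural Information Processing Systems*, **20**.

Sadegh, P. & Öjelund, H. (n.d.). Hierarchical local regression. Manuscript, Department of Mathematical Modeling, Technical University of Denmark.

Vybíral, J. (2020). A variant of Schur's product theorem and its applications. *Advances in Mathematics*, **368**.

Welch, P. D. (1967). The use of fast Fourier transform for the estimation of power spectra. *IEEE Transactions on Audio and Electroacoustics*, **15**, 70–73.

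## Appendix A: proof of Proposition 1

**Notation:** Throughout, $\delta>0$ is fixed and sufficiently small in terms of $\nu$, and $p$ is sufficiently large. Put $\mathcal I=Vn^2(2/3)^p$ and

$$\rho_t=\min(\rho,e^{-tp}),\qquad\bar\rho=\rho_{1/3-\delta},\qquad\psi=\rho_{1/3-2\delta}-\bar\rho,\qquad T=\{u:\rho(u)\ge e^{-(1/3+\delta)p}\}.$$

For a function $g$, let $[g]$ be the matrix with zero diagonal and off-diagonal entries $g(x_i-x_{i'})$, so that $R=[\rho]$. A pair is close if its difference lies in $T$. For a matrix $B$, let $B_T$ retain the entries of the close pairs, and put $B_{T^c}=B-B_T$. We have $\int\rho^k=(2/(k+1))^p$ and $\frac23\nu_*^2=e^{-1/3}$. Hence

$$\tau:=\int_T\rho\le e^{(1/3+\delta)p}(2/3)^p=(e^\delta\nu_*^{-2})^p\to0. \tag{A.1}$$

Under the density $(3/2)^p\rho^2$, the factors $1-|u_k|$ are independent with density $3s^2$ on $[0,1]$, and their logarithms have mean $-1/3$. Since $E\|R\|^2=(1-1/N)\mathcal I$, the law of large numbers gives the first two of the relations

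$$E\|R_{T^c}\|^2=o(\mathcal I),\qquad E\|[\rho-\bar\rho]\|^2=o(\mathcal I),\qquad\|R\|^2=(1+o_P(1))\mathcal I. \tag{A.2}$$

For the third, note that the differences belonging to distinct unordered pairs are pairwise independent on the torus. Thus $\|[\bar\rho]\|^2$ has mean $(1-o(1))\mathcal I$ and variance at most $2e^{-(2/3-2\delta)p}\mathcal I$. This variance is $o(\mathcal I^2)$, because $\mathcal I\ge(2/3)^p$ and $e^{-2/3}<2/3$.

**Random shifts:** Write $A=M^{-1}\sum_mA^{(m)}$, where $A^{(m)}$ marks the pairs that share a cell of the $m$th tiling. Given the design, the entries $A^{(m)}_{ii'}$ are Bernoulli with mean $R_{ii'}$ and independent over $m$.

Given the shift, $\|A^{(m)}\|^2$ is twice a sum of pairwise independent indicators, and its mean is asymptotic to $Vn^2\to\infty$. Also $E\|A^{(m)}_T\|^2\le Vn^2\tau$. It follows that $\|A^{(m)}_{T^c}\|^2/(Vn^2)\to1$ in $L^1$, and the same holds for the average over $m$. The cross terms of $\|A_{T^c}\|^2$ are nonnegative, with total expectation at most $E\|R_{T^c}\|^2$. Therefore

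$$\|A_{T^c}\|^2=(1+o_P(1))\frac{Vn^2}M+o_P(\mathcal I),\qquad E\|A_T-R_T\|^2\le\frac{Vn^2\tau}M.$$

If $\mu>0$, then $Vn^2/M\sim\mathcal I/\mu$. By (A.2), $\langle A,R\rangle/\mathcal I\to1$ and $\|A\|^2/\mathcal I\to1+1/\mu$ in probability. If $\mu=0$, then $\|A\|^2/\mathcal I\to\infty$, while $E\langle A,R\rangle\le\mathcal I$. This proves (i). It also proves the upper bound in (ii), and the upper bound in (iii) for $\nu\ge\nu_*$.

**Positions inside a kernel:** For $x\in Q$ define

$$Z_t(x)=\int_Q\rho_t(x-x')\,dx',\qquad\bar Z=Z_{1/3-\delta},\qquad\Psi(x)=\int_Q\psi(x-x')\,dx'.$$

In particular $Z_0(x)=\prod_k(\frac34-x_k^2)$.

**Lemma 1** For large $p$, every $x\in Q$ satisfies $\Psi(x)\ge\bar Z(x)$ or $\bar Z(x)\le(\frac{11}{16}+3\delta)^p$.

**Proof:** Put $s=1/3-\delta$ and suppose that $\Psi(x)<\bar Z(x)$, that is, $Z_{s-\delta}<2Z_s$. The function $(x',t)\mapsto1_Q(x')\rho_t(x-x')$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\log Z_t$ is concave in $t$. Hence $Z_{s-\delta}\ge Z_0^{\delta/s}Z_s^{1-\delta/s}$, which gives $Z_s/Z_0\ge2^{-s/\delta}$.

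Let $X'$ have density $\rho(x-\cdot)/Z_0(x)$ on $Q$, and let $W=\log\rho(x-X')$. This is a sum of $p$ independent terms, each with second moment at most $4\int_0^1r\log^2r\,dr=1$. If $EW>(-s+\delta)p$, then Chebyshev's inequality gives

$$Z_s/Z_0=E\min(1,e^{-sp-W})\le e^{-\delta p/2}+\frac4{\delta^2p},$$

which is a contradiction for large $p$. Thus $EW\le(-\frac13+2\delta)p$.

For the $k$th coordinate put $a=\frac12+x_k$, $b=1-a$, and $q_k=ab\le\frac14$. The $k$th factor of $Z_0$ is $\frac12+q_k$. Direct integration shows that the $k$th term of $W$ has mean

$$-\frac12+\frac{-a^2\log a-b^2\log b}{1+2q_k}\ \ge\ -\frac12+\frac{q_k+\frac43q_k^2}{1+2q_k}\ \ge\ -\frac12+\frac89q_k.$$

The first inequality uses $-\log a\ge b+b^2/2+b^3/3$ and its counterpart for $-\log b$. The second uses $q_k\le\frac14$. The average $\bar q$ of the $q_k$ is therefore at most $\frac3{16}+\frac94\delta$. The arithmetic-geometric mean inequality now gives $\bar Z\le Z_0\le(\frac12+\bar q)^p$. ∎

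We shall use the numerical fact

$$\tfrac{11}{16}=0.6875<\tfrac23\nu_*=0.6911\ldots. \tag{A.3}$$

**Bounds that hold for all kernels:** Let $\xi_i\in[0,b]$ be a finite adapted sequence with conditional means $m_i$. For $|\lambda|\le1$, the conditional expectation of $e^{\lambda\xi_i/b}$ is at most $\exp\{(\lambda+\lambda^2)m_i/b\}$. Markov's inequality with $\lambda=\pm1/p$ shows that, outside an event of probability at most $2e^{-p^3}$,

$$\Big|\sum\xi_i-\sum m_i\Big|\le p^{-1}\sum m_i+p^4b. \tag{A.4}$$

**Lemma 2** Let $g(x,x')$ be symmetric, with $0\le g\le h/p^5$ and $n\int g(x,x')\,dx'\le h$ for all $x$. Outside an event of probability $O(Ne^{-p^3})$,

$$\sum_{i\ne i'}g(x_i,x_{i'})\le(1+p^{-1})^2n^2\iint g+8p^4h.$$

**Proof:** Put $D_i=\sum_{i'<i}g(x_i,x_{i'})$. Conditioning on $x_i$ and applying (A.4) gives $D_i\le2h$ for all $i$, outside an event of the stated probability. The variables $\min(D_i,2h)$ are adapted to $x_1,x_2,\dots$, and their conditional means sum to at most

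$$S=\sum_{i'}\frac{N-i'}V\int g(x,x_{i'})\,dx.$$

The terms of $S$ are independent and lie in $[0,h]$, and $ES\le\frac12n^2\iint g$. Two further applications of (A.4) give

$$\sum_i D_i\le(1+p^{-1})S+2p^4h,\qquad S\le(1+p^{-1})ES+p^4h.$$

The required sum is $2\sum_i D_i$. ∎

From now on let

$$h=\max\Big\{n\big(\tfrac{11}{16}+3\delta\big)^p,\ p^5e^{-(1/3-2\delta)p}\Big\},\qquad\alpha=(1+p^{-1})^2n^2(2/3)^p+8p^4h.$$

**Lemma 3** With probability tending to one, the following hold simultaneously for all centers $z$.

(a) $\langle A_z,[\bar\rho-8\psi]\rangle\le\alpha$.

(b) If $\nu>1$, then $\|(A_z)_{T^c}\|^2\ge(1-o(1))n^2$, where the $o(1)$ is nonrandom and does not depend on $z$.

**Proof:** With probability $1-O(p/N)$, for each coordinate $k$ the $2N$ numbers $x_{ik}\pm\frac12$ are more than $N^{-3}$ apart on the circle. On this event every $A_z$ equals $A_{z'}$ for some $z'$ in the grid of mesh $N^{-3}$. The grid has $e^{O(p^2)}$ points. It therefore suffices to treat one fixed center, say $z=0$, with failure probability $O(Ne^{-p^3})$.

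Call $x\in Q$ *heavy* if $n\bar Z(x)>h$, and *light* otherwise. By Lemma 1, a heavy $x$ has $\Psi(x)\ge\bar Z(x)$. Both $\bar\rho$ and $\psi$ take values in $[0,h/p^5]$. Conditioning on $x_i$ and applying (A.4), we obtain for every heavy $x_i$

$$\sum_{i'\ne i,\ x_{i'}\in Q}\bar\rho(x_i-x_{i'})\le2n\bar Z(x_i),\qquad\sum_{i'\ne i,\ x_{i'}\in Q}\psi(x_i-x_{i'})\ge\tfrac12n\bar Z(x_i).$$

The ordered pairs with at least one heavy member thus contribute at most $8\langle A_0,[\psi]\rangle$ to $\langle A_0,[\bar\rho]\rangle$.

For the remaining pairs, apply Lemma 2 to $g(x,x')=\bar\rho(x-x')1\{x,x'\text{ light}\}$. Since $\iint g\le\int_Q\int_Q\rho(x-x')\,dx\,dx'=(2/3)^p$, they contribute at most $\alpha$. This proves (a).

If $\nu>1$, then (A.4) shows that $Q$ contains at least $(1-p^{-1})n-p^4$ observations. Apply Lemma 2 to $g=1_T(x-x')1_Q(x)1_Q(x')$, with $n$ in place of $h$. Here $\iint g=\tau$, so $Q$ contains at most $2n^2\tau+8p^4n=o(n^2)$ ordered close pairs. This proves (b). ∎

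**Lower bounds:** Work on the event of Lemma 3. Consider any placement of $K$ kernels with $c_j\ge0$ and $\mathcal E\ge\kappa$, and discard the kernels with $A_{z_j}=0$. We have $\langle A,R\rangle\ge\sqrt\kappa\,\|A\|\|R\|$. Since $0\le\psi\le\rho-\bar\rho$, relation (A.2) shows that both $[\bar\rho-8\psi]$ and $R_T$ are within $o_P(\sqrt{\mathcal I})$ of $R$. Lemma 3(a) and the Cauchy–Schwarz inequality give

$$\alpha^2\Big(\sum_jc_j\Big)^2\ge(\kappa-o_P(1))\,\mathcal I\,\|A\|^2,\qquad\|A_T\|^2\ge(\kappa-o_P(1))\|A\|^2. \tag{A.5}$$

The error terms depend on the design but not on the placement.

Suppose $\nu>\nu_*$. By (A.3) and $e^{-1/3}<\frac23\nu^2$, we have $\alpha\sim n^2(2/3)^p$ for small $\delta$. All entries of the matrices $c_jA_{z_j}$ are nonnegative, so Lemma 3(b) yields

$$\|A_{T^c}\|^2\ge(1-o(1))n^2\sum_jc_j^2\ge(1-o(1))\frac{n^2}K\Big(\sum_jc_j\Big)^2.$$

Combining this with both parts of (A.5) gives

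$$1-\kappa+o_P(1)\ge(\kappa-o_P(1))\frac{n^2\mathcal I}{K\alpha^2}.$$

Since $n^2\mathcal I/\alpha^2\sim V(3/2)^p$, this completes (ii), and with it (iii) for $\nu>\nu_*$.

Suppose $\nu\le\nu_*$, and put $n_+=\max(1,n)$. By (A.3), $\frac{11}{16}\nu<e^{-1/3}$. Also $\frac23\nu^2\le e^{-1/3}$. Hence $\alpha\le e^{-(1/3-3\delta)p}$. Every retained kernel has $\|A_{z_j}\|^2\ge n_+^2/2$. This is trivial if $\nu\le1$, and follows from Lemma 3(b) otherwise. Thus $\|A\|^2\ge n_+^2(\sum c_j)^2/(2K)$, and (A.5) gives

$$K\ge(\kappa-o_P(1))\frac{n_+^2\mathcal I}{2\alpha^2}\ge\Big(\frac\kappa2-o_P(1)\Big)V\big(m(\nu)e^{-6\delta}\big)^p.$$

Here we used $\frac23e^{2/3}=\frac32\nu_*^{-4}$. Since $\delta$ is arbitrarily small, the lower bound in (iii) follows.

**Upper bound for $\nu<\nu_*$:** Let $t(z)$ be the number of unordered close pairs in $Q_z$. Put $\Lambda=\int t(z)\,dz$ and $B=\int t(z)A_z\,dz$. For $i\ne i'$,

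$$B_{ii'}=\sum_{\{k,k'\}\text{ close}}\operatorname{vol}\{z:\ x_i,x_{i'},x_k,x_{k'}\in Q_z\}.$$

Split the sum according to whether $\{k,k'\}\cap\{i,i'\}$ equals $\{i,i'\}$, $\{i\}$, $\{i'\}$, or is empty. This gives

$$B=R_T+B_1+B_1^\top+B_0.$$

We show that $B_0$ and $B_1$ are negligible. Write each squared entry as a double integral over centers $z,z'$ and a double sum over close pairs. In the expectation, each index whose observation must lie in both cubes contributes a factor at most $n\rho(z-z')$. Each index confined to only one cube contributes at most $n$.

For $B_0$, the two close pairs are disjoint, share one index, or coincide. Retaining the closeness conditions only in the first case, we obtain

$$E\|B_0\|^2\le Vn^2(n^2\tau)^2\!\int\!\rho^2+Vn^5\!\int\!\rho^3+Vn^4\!\int\!\rho^4\le\mathcal I\big\{(n^2\tau)^2+(n^3+n^2)(3/4)^p\big\}.$$

This is $o(\mathcal I)$, because $n^2\tau\to0$ by (A.1) and $\nu_*^3<4/3$.

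For $B_1$, the two close pairs coincide or share only the index $i$. With $v(x)=\operatorname{vol}\{x'\in Q:x-x'\in T\}$, this gives

$$E\|B_1\|^2\le Vn^3\!\int\!\rho^3+Vn^4\int_Q\int_Qv(x)v(x')\rho(x-x')\,dx\,dx'.$$

The first term equals $\mathcal I\,n(3/4)^p=o(\mathcal I)$. For the second, use $v\le e^{(1/3+\delta)p}Z_0$ together with

$$\int_{-1/2}^{1/2}\int_{-1/2}^{1/2}\big(\tfrac34-x^2\big)\big(\tfrac34-x'^2\big)(1-|x-x'|)\,dx\,dx'\le\tfrac38-\tfrac3{40}+\tfrac1{144}<0.31.$$

The second term is then at most $\mathcal I\,n^2(\frac32\cdot0.31\,e^{2/3+2\delta})^p$. This is also $o(\mathcal I)$, since

$$\nu_*^2\cdot\tfrac32\cdot0.31\,e^{2/3}=\tfrac94\cdot0.31\,e^{1/3}<0.98.$$

Together with (A.2), these bounds give $\|B-R\|^2=o_P(\mathcal I)$. In particular $\Lambda>0$ with probability tending to one.

The last step is Maurey's sampling argument. Draw $K$ independent centers with density $t(z)/\Lambda$, and put $A=(\Lambda/K)\sum_jA_{z_j}$. Given the design, $A$ has mean $B$, and

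$$E\big(\|A-B\|^2\mid x_1,\dots,x_N\big)\le\frac\Lambda K\int t(z)\|A_z\|^2dz.$$

We have $E\Lambda\le Vn^2\tau$. Given the positions of a specified pair in $Q_z$, the number of further observations in $Q_z$ is binomial with mean at most $n$. Hence $E\int t(z)\|A_z\|^2dz\le Vn^2\tau(n+3)^2$. Markov's inequality and (A.1) now give

$$\frac{\|A-B\|^2}{\mathcal I}=O_P\Big(\frac{V(3/2)^pn^2n_+^2\tau^2}K\Big)=O_P\Big(\frac{V(m(\nu)e^{2\delta})^p}K\Big).$$

Take $K=\lceil V(m(\nu)e^{3\delta})^p\rceil$. The rounding is harmless because $\ell\,m(\nu)>1$. Then $\|A-R\|=o_P(\|R\|)$, so $\mathcal E\to1$ in probability. Letting $\delta$ decrease to zero completes (iii). ∎

## Appendix B: proofs of Proposition 2 and Corollary 1

Let $F$ and $G$ be the operators on $L^2$ of the torus with integral kernels $\sum_jc_jw(x-z_j)w(x'-z_j)$ and $\rho(x-x')$. We use the Hilbert–Schmidt inner product. For a fixed placement, the expectations of $\langle A,R\rangle$, $\|A\|^2$, and $\|R\|^2$ are $N(N-1)/V^2$ times $\langle F,G\rangle$, $\|F\|^2$, and $\|G\|^2$, respectively. With $c=V^{-1}\sum_jc_j$,

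$$\operatorname{tr}F=cV,\qquad\|G\|^2=V\beta^{-p},\qquad\langle F,G\rangle=c\|G\|^2.$$

The inequality $\|F\|^2\ge(\operatorname{tr}F)^2/K$ is a form of the bound of Vybíral (2020), and gives $1/\bar{\mathcal E}\ge V\beta^p/K$. We apply the same trace argument to $F-cG$, which is orthogonal to $G$.

Let $P$ be the orthogonal projection onto the span of the functions $w(\cdot-z_j)$. It has rank at most $K$, and $PF=F$. The eigenvalues of $G$ are $V$ times the probabilities of $\omega^{\otimes p}$, so $\operatorname{tr}PG\le V\Pi_K$. Hence

$$\sqrt K\,\|F-cG\|\ge|\operatorname{tr}P(F-cG)|\ge|c|V(1-\Pi_K).$$

By orthogonality,

$$\frac{\|F\|^2}{\|G\|^2}\ge c^2(1+\Gamma),\qquad\Gamma=(1-\Pi_K)^2\frac{V\beta^p}K. \tag{B.1}$$

This is (2.4) for a fixed placement. For a random placement, take expectations and use $Ec^2\ge(Ec)^2$.

The operator $F_m$ of one shifted tiling with unit multipliers is a projection of rank $V$, and $EF_m=G$. The average of $M$ independent copies has mean squared norm $\|G\|^2+(V-\|G\|^2)/M$. This gives the formula for random shifts.

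Computing $\|G\|^2$ from the eigenvalues shows that $\sum_k\omega_k^2=1/(\ell\beta)$. The distribution $\omega$ has infinite support. Otherwise $w_1$ would agree almost everywhere with a nonzero trigonometric polynomial, although it vanishes on an arc. In particular $\omega$ is not uniform on its support. Strict Jensen's inequality then gives $H>-\log\sum\omega_k^2$, which is $\gamma>\beta$. Also $\sum\omega_k^2<\max\omega_k\le1/\ell$, where the last step is the Cauchy–Schwarz inequality, so $\beta>1$.

If $\limsup(K/V)^{1/p}<\gamma$, choose $s$ with $\limsup p^{-1}\log K<s<H$. The atoms of $\omega^{\otimes p}$ exceeding $e^{-sp}$ have total mass $o(1)$ by the law of large numbers. Thus $\Pi_K\le Ke^{-sp}+o(1)\to0$. This applies whenever $K=O(V\beta^p)$, so the last assertion of Proposition 2 follows from (2.4) and the formula for random shifts. ∎

For Corollary 1, take the flat kernel, for which $\beta=3/2$. Let $F=\sum_mc_mF_m$, where $F_m$ belongs to the shift $s_m$. Then $K=MV$, $c=\sum_mc_m$, and

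$$\langle F_m,F_{m'}\rangle=V\prod_k\{t_k^2+(1-t_k)^2\}.$$

Comparison with (3.1), followed by (B.1), gives

$$3^pD^2=\frac{\|F-G\|^2}{\|G\|^2}\ge(1-c)^2+c^2\Gamma.$$

Here $\Gamma\sim(3/2)^p/M$ whenever $M=O((3/2)^p)$. In the other direction, independent uniform points with weights $c/M$ satisfy

$$3^pED^2=(1-c)^2+c^2\,\frac{(3/2)^p-1}M.$$

Taking $c=1$ proves the first assertion. The minimum of $(1-c)^2+c^2\Gamma$ is $\Gamma/(1+\Gamma)$, attained at the positive value $c=1/(1+\Gamma)$. This minimum is at most $\varepsilon^2$ exactly when $1/\Gamma\ge\varepsilon^{-2}-1$, which proves the second assertion. ∎
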